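# A Counting Proof of an Improved Approximation Ratio for the Covering 0–1 Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a feasible covering 0–1 integer program with $m$ constraints, each having at most $f$ non-zero entries. Takazawa, Mizuno and Kitahara (2019) proved that, for $m\ge2$, guessing two variables and running Fujito's primal–dual algorithm gives the approximation ratio $f-\frac{f-1}{m}$. Their proof rests on a refined analysis of the primal–dual algorithm. We show that the ordinary factor $f$ suffices, together with a count of the variables outside an optimal solution. The proof is self-contained and uses no linear programming. For the same algorithm it gives the ratio $f-\frac{2(f-1)}{m+2}$, which is strictly smaller when $m\ge3$ and $f\ge2$.

**Key words:** *approximation algorithms, covering integer program, partial enumeration, local ratio*

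**Mathematics Subject Classification:** *90C27, 68W25*

## 1 Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. Given non-negative rationals $c_j$, $u_{ij}$ and $d_i$, the covering 0–1 integer program (CIP) is

$$
\text{CIP}\ \left|\ \begin{array}{lll}
\min & \sum_{j\in N}c_jx_j & \\
\text{s.t.} & \sum_{j\in N}u_{ij}x_j\ge d_i, & \forall i\in M,\\
& x_j\in\{0,1\}, & \forall j\in N.
\end{array}\right. \tag{1.1}
$$

We write $f$ for the largest number of non-zero coefficients $u_{ij}$ in one constraint. An $\alpha$-approximation algorithm finds, in polynomial time, a feasible solution costing at most $\alpha$ times the optimum.

Carr et al. (2000) obtained the ratio $f$ from knapsack cover inequalities. Combinatorial algorithms with this ratio are due to Fujito (2004), whose primal–dual algorithm we call PD, and to Koufogiannakis and Young (2013). For fixed $f\ge2$ and $\epsilon>0$, achieving the ratio $f-\epsilon$ is NP-hard under the unique games conjecture (Khot and Regev 2008).

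Takazawa, Mizuno and Kitahara (2019, Theorem 2.4) lowered the ratio to $f-\frac{f-1}{m}$ for $m\ge2$. Their algorithm guesses the $k=2$ most expensive variables of an optimal solution and completes the guess by PD. Partial enumeration of this kind goes back to Sahni (1975), and Gandhi et al. (2004) used it for partial covering.

Their proof, the only earlier one we know, first shows that PD returns a solution of cost at most

$$
\Big(f-\frac{f-1}{m}\Big)OPT+\max_{j\in N}c_j, \tag{1.2}
$$

where $OPT$ is the optimal value. This step uses an exponentially large relaxation, its dual, and relaxed complementary slackness conditions. The conditions are verified for the next-to-last iterate of PD by estimating two classes of constraints separately. The guess then absorbs the additive term.

### Contribution

We prove their theorem, for their algorithm, without (1.2) or any other refinement of the factor $f$. If the guessed variables are expensive, we gain because their cost is not multiplied by $f$. If they are cheap, every wrongly chosen variable is cheap too, and there are at most $(f-1)m$ wrong choices. A weighted sum of these two estimates gives the ratio $f-\frac{k(f-1)}{m+k}$ for every fixed $k\ge1$.

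Table 1: Guarantees for feasible instances of CIP

| Algorithm | Restriction | Ratio | Source |
|---|---|---|---|
| PD | none | $f$ | Fujito (2004) |
| Guess 2 variables, then PD | $m\ge2$ | $f-\frac{f-1}{m}$ | Takazawa et al. (2019) |
| Guess $k$ variables, then PD | $k\ge1$ fixed | $f-\frac{k(f-1)}{m+k}$ | **this paper** |

The new step is the counting argument in Lemma 2.2. The factor $f$ for PD is Fujito's result. We prove it in full by the local ratio argument of Bar-Yehuda and Even (1985), a standard substitute for duality (Bar-Yehuda and Rawitz 2005). For completeness, we also recover the approximation scheme of Takazawa et al. for $m=1$, which the main theorem does not need.

### Notation and Assumption

For $v\in\mathbb R^N$ and $S\subseteq N$, put $v(S)=\sum_{j\in S}v_j$. Let $u_i=(u_{ij})_{j\in N}$ and $N_i=\{j\in N\mid u_{ij}>0\}$, so that $|N_i|\le f$. We call $S$ a *cover* if $u_i(S)\ge d_i$ for all $i\in M$.

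Throughout, $f\ge1$ and the instance is feasible, that is, $N$ is a cover. We fix a cover $S^*$ with $c(S^*)=OPT$.

## 2 Main Algorithm

We first state what we need from PD, then analyze the correct guess, and finally enumerate all guesses.

The call $\mathrm{PD}(A,B)$ starts from a set $A$ and adds elements of $B$ until it has a cover. Section 3 describes it and proves the following lemma.

**Lemma 2.1.** *Let $A\subseteq B\subseteq N$, where $B$ is a cover. In polynomial time, using $O(mn^2)$ arithmetic operations, $\mathrm{PD}(A,B)$ returns a cover $S$ with $A\subseteq S\subseteq B$ such that*

*(a) $c(S\setminus A)\le f\,c(T\setminus A)$ for every cover $T\subseteq B$;*

*(b) every element of $S\setminus A$ lies in some $N_i$ with $d_i>0$.*

After guessing $A$, we allow only elements that are no more expensive than any member of $A$:

$$
B(A)=A\cup\{j\in N\mid c_j\le c_a\text{ for all }a\in A\}.
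$$

**Lemma 2.2.** *Let $1\le k\le|S^*|$, and let $A$ consist of $k$ most expensive elements of $S^*$, with ties broken arbitrarily. Then $B(A)$ is a cover, and the output $S$ of $\mathrm{PD}(A,B(A))$ satisfies*

$$
c(S)\le\Big(f-\frac{k(f-1)}{m+k}\Big)OPT.
$$

*Proof.* By the choice of $A$ we have $S^*\subseteq B(A)$, so $B(A)$ is a cover. Lemma 2.1(a) with $T=S^*$ gives $c(S)\le c(A)+f\,(OPT-c(A))$, that is,

$$
c(S)-OPT\le(f-1)\big(OPT-c(A)\big). \tag{2.1}
$$

Each $N_i$ with $d_i>0$ meets $S^*$, so it has at most $f-1$ elements outside $S^*$. Hence $|S\setminus S^*|\le(f-1)m$ by Lemma 2.1(b). Each element of $S\setminus S^*$ lies in $B(A)\setminus A$ and therefore costs at most $c(A)/k$. Thus

$$
c(S)-OPT\le c(S\setminus S^*)\le(f-1)\,m\,\frac{c(A)}{k}. \tag{2.2}
$$

Add $m$ times (2.1) to $k$ times (2.2). The terms in $c(A)$ cancel, leaving

$$
(m+k)\big(c(S)-OPT\big)\le(f-1)\,m\,OPT.
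$$

This is the claim, since $1+\frac{(f-1)m}{m+k}=f-\frac{k(f-1)}{m+k}$. □

The algorithm of Takazawa et al. (2019) tries every candidate for $A$. In our notation it reads as follows.

**The main algorithm**

**Input:** A feasible instance of CIP and an integer $k\ge1$.

**Step 1:** Run $\mathrm{PD}(A,B(A))$ for every $A\subseteq N$ such that $|A|\le k$ and $B(A)$ is a cover.

**Step 2:** Return the cheapest cover found.

**Theorem 2.3.** *For every fixed $k\ge1$, the main algorithm is an $\big(f-\frac{k(f-1)}{m+k}\big)$-approximation algorithm for CIP and uses $O(mn^{k+2})$ arithmetic operations. In particular, for $m\ge2$ and $k=2$ it is an $\big(f-\frac{f-1}{m}\big)$-approximation algorithm.*

*Proof.* There are $O(n^k)$ candidates, so the running time follows from Lemma 2.1.

If $|S^*|\le k$, Step 1 tries $A=S^*$, and the resulting cover is optimal by Lemma 2.1(a) with $T=S^*$. Otherwise Step 1 tries the set $A$ of Lemma 2.2, which gives the ratio. Finally, $\frac{2}{m+2}\ge\frac1m$ when $m\ge2$. □

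The companion result for a single constraint is proved at the end of Section 3.

**Theorem 2.4** (Takazawa et al. 2019)**.** *If $m=1$, the main algorithm returns a cover of cost at most $(1+\frac1k)OPT$. Taking $k=\lceil1/\epsilon\rceil$ therefore gives a polynomial-time approximation scheme.*

## 3 Algorithm PD and Proof of Lemma 2.1

The following is Fujito's algorithm, with the variables in $A$ fixed to 1 and those outside $B$ fixed to 0. The vector $p$ records how much of each cost has been paid.

**Algorithm PD**

**Input:** Sets $A\subseteq B\subseteq N$, where $B$ is a cover.

**Step 0:** Set $S=A$ and $p=0\in\mathbb R^N$.

**Step 1:** Let $V=\{i\in M\mid u_i(S)<d_i\}$. If $V=\emptyset$, return $S$. Otherwise put

$$
w_j=\sum_{i\in V}\min\Big\{1,\frac{u_{ij}}{d_i-u_i(S)}\Big\}\quad\text{for }j\in B\setminus S,
$$

and $w_j=0$ for all other $j$.

**Step 2:** Among the indices with $w_t>0$, choose $t$ minimizing $y=(c_t-p_t)/w_t$. Replace $p$ by $p+yw$, add $t$ to $S$, and return to Step 1.

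*Proof of Lemma 2.1.* Fix a cover $T\subseteq B$, an iteration, and a constraint $i\in V$. This constraint contributes at most $|N_i|\le f$ to $w(N)$. It contributes at least 1 to $w(T\setminus S)$: either one of the minima equals 1, or their sum is $u_i(T\setminus S)/(d_i-u_i(S))$, which is at least 1 because $T$ is a cover. Since $A\subseteq S$, summing over $V$ gives

$$
w(N)\le f|V|\le f\,w(T\setminus A). \tag{3.1}
$$

Taking $T=B$ shows that $w\ne0$, so Step 2 can be carried out. The chosen $t$ lies in $B\setminus S$ and in some $N_i$ with $i\in V$. Such an $i$ has $d_i>0$, which proves (b). After at most $n$ additions, each taking $O(mn)$ operations, PD returns a cover.

The choice of $y$ keeps $0\le p\le c$ and makes $p_t=c_t$, and $p_t$ does not change afterwards. The final $p$ is a non-negative combination of the vectors $w$, so (3.1) gives $p(N)\le f\,p(T\setminus A)$. Hence the output $S$ satisfies

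$$
c(S\setminus A)=p(S\setminus A)\le p(N)\le f\,p(T\setminus A)\le f\,c(T\setminus A),
$$

which is (a).

All numbers have polynomial bit length. Indeed, each $w$ is computed directly from the input and the current set, and the multipliers $y$ solve the non-singular triangular system $p_t=c_t$ $(t\in S\setminus A)$. □

This completes the proof of Theorem 2.3. For $m=1$ we borrow the device of Takazawa et al. of removing the last element added.

*Proof of Theorem 2.4.* As before, the output is optimal if $|S^*|\le k$. Otherwise take $A$ and $S$ as in Lemma 2.2. If $S=A$, then $c(S)\le OPT$. If not, let $\ell$ be the last element added and put $S'=S\setminus\{\ell\}$, so that $u_1(S')<d_1$.

Every iteration that adds an element starts from a set $R\subseteq S'$. Its vector $w$ therefore satisfies

$$
w(S')\le\frac{u_1(S')-u_1(R)}{d_1-u_1(R)}<1\le w(S^*\setminus A),
$$

where the last inequality comes from (3.1). Summing with the multipliers $y$, we get

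$$
c(S'\setminus A)=p(S')\le p(S^*\setminus A)\le c(S^*\setminus A).
$$

Thus $c(S')\le OPT$. Since $\ell\in B(A)\setminus A$, we also have $c_\ell\le c(A)/k\le OPT/k$. Adding these two bounds proves the theorem. □
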